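# Curvature Decides When Weak Supervision Preserves Generalization

Claude

*Autonomous unpublished manuscript*

## Abstract

Weak supervision (WS) trains a model on noisy votes in place of true labels. On a curved label space, even noise with no preferred direction moves the Fréchet mean, and the existing generalization guarantee assumes a symmetry that removes this bias. We determine what happens without that assumption. On a simply connected symmetric space, a fixed number of labeling functions preserves the clean-label generalization bound if and only if the curvature is nonpositive.

In hyperbolic space, two labeling functions suffice and no label model is needed. One explicit loss is unbiased for the squared geodesic distance under every isotropic noise. Its generalization bound depends on neither the dimension nor the size of the noise. We construct noise-independent unbiased losses on every symmetric space of noncompact type. On compact spaces the clean rate is unattainable: under Gaussian noise on the $p$-sphere, the minimax excess risk is $n^{-2/(p+4)}$ up to a logarithmic factor.

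## 1 Introduction

Weak supervision replaces hand labels with the votes of inexpensive *labeling functions* (LFs). The usual pipeline estimates the accuracy of each LF, aggregates the votes, and trains an end model. For binary labels, this costs only a constant factor in the generalization bound [RSW+16, FCS+20]. The constant grows as the LFs become noisier.

Shin et al. [SLV+22] extended the pipeline to labels in metric spaces. Vishwakarma, Roberts and Sala [VRS22] then asked whether the generalization guarantees extend too. On manifolds of constant curvature they obtain the rate $O(n^{-1/4})$, assuming a bound on the "hugging function" and a symmetry about the population minimizer. They leave open how to remove such assumptions and how to treat more general manifolds.

Some new idea is needed to remove the symmetry assumption, because averaging votes is otherwise inconsistent (Proposition 1). One could deconvolve the noise first. However, deconvolving a density on the hyperbolic plane has logarithmic minimax rates even for known heat-kernel noise [HKKM10]. This leads to our question: **on which manifolds are noisy votes as good as clean labels, for every label distribution?** We answer it for all simply connected symmetric spaces.

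The positive results start by adding noise: we push every vote to the boundary at infinity. The law of the resulting point depends on the true label and no longer depends on the LF. From a few such points we build an exactly unbiased loss. The negative results come from the cut locus, where the squared distance has a kink that the votes cannot resolve.

**Contributions:**

- An unbiased loss on hyperbolic space that uses two LFs and works for all isotropic noise. One LF is not enough.
- A fast-rate generalization bound for this loss with an absolute constant.
- Noise-independent unbiased losses on all symmetric spaces of noncompact type, including positive definite matrices of determinant one.
- Lower bounds on all compact homogeneous manifolds, with the exact exponent on spheres.

## 2 Background and Problem Setup

### 2.1 Structured Prediction

The label space $\mathcal Y$ is a Riemannian manifold of dimension $p$ with distance $d$. Labels and predictions lie in a closed ball $\mathcal Z\subseteq\mathcal Y$ of diameter $D$. The law of $(x,y)$ is otherwise arbitrary. The risk and excess risk of a predictor $f$ are
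$$R(f)=\mathbb E\,d^2(f(x),y),\qquad \mathcal E(f)=R(f)-R(f^*),$$
where $f^*$ minimizes $R$ over all measurable maps.

**Clean-label benchmarks.** Let $\mathcal F$ be a finite class of predictors and put $t=\log(2|\mathcal F|/\delta)$. Given $n$ clean examples, Hoeffding's inequality shows that empirical risk minimization satisfies
$$R(\hat f)\le\min_{f\in\mathcal F}R(f)+C\sqrt{t/n}\tag{1}$$
with probability at least $1-\delta$, where $C=O(D^2)$.

On a Hadamard manifold (complete, simply connected and nonpositively curved), the excess risk improves to $O(D^2t/n)$ when $f^*\in\mathcal F$. The kernel estimator of [CRR16, RCMR18] attains $O(n^{-1/4})$ under a standard regularity condition.

### 2.2 Weak Supervision

We observe $n$ independent copies of $(x,\lambda_1,\dots,\lambda_m)$, where $\lambda_a\in\mathcal Y$ is the vote of the $a$th LF. We never observe $y$. Without correlation terms, the noise model of [SLV+22, VRS22] has density
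$$P_\theta(\lambda_1,\dots,\lambda_m\mid x,y)\propto\exp\Big(-\sum_{a=1}^m\theta_a\,d^2(\lambda_a,y)\Big),\qquad\theta_a>0.\tag{2}$$
We call (2) the *Gaussian model*. Our lower bounds hold in this model even when $\theta$ is known. Our main constructions allow much more general noise.

**Assumption 1 (Isotropic noise).** Given $(x,y)$ and some hidden variable, the votes are independent, and the law of each is invariant under the isometries that fix $y$.

There is no moment condition. In hyperbolic space, an adversary may choose the distances $d(\lambda_a,y)$ after seeing $(x,y)$, provided that the directions are independent and uniform.

Following the method of unbiased losses [NDRT13], we seek a random function $\tilde\ell$ on $\mathcal Z$, computed from the votes and auxiliary randomness, such that
$$\mathbb E[\tilde\ell(z)\mid x,y]=d^2(z,y),\qquad \mathbb E\big[\|\tilde\ell\|_{C^s(\mathcal Z)}^2\mid x,y\big]\le L^2.\tag{3}$$
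We call $\tilde\ell$ an *$s$-regular unbiased loss*, and we always take $L\ge D$. The technical question is now: **can a fixed number of votes produce a loss satisfying (3), and can they do so when the noise is unknown?**

## 3 Unbiased Losses in Hyperbolic Spaces

Let $\mathbb H_p$, $p\ge2$, be hyperbolic space of curvature $-1$.

**Roadmap.** We first reduce every isotropic noise to one universal noise. We then invert that noise on the single function we need, the squared distance.

### 3.1 Sending Votes to the Boundary

Let $B$ be the sphere at infinity. The *harmonic measure* $\nu_y$ is the law of the endpoint of a geodesic ray that leaves $y$ in a uniform direction.

**Lemma 1.** *Under Assumption 1, draw $b_a\sim\nu_{\lambda_a}$ independently. Given $(x,y)$, the points $b_1,\dots,b_m$ are independent with law $\nu_y$.*

This is the mean value property behind Furstenberg's Poisson formula [Fur63]. Statisticians know $\nu_y$ as the spherical Cauchy law [KM20]. McCullagh [McC96] used harmonicity to obtain unbiased estimators in the planar Cauchy family. The squared distance is not harmonic, and our construction for it uses two boundary points jointly.

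### 3.2 Distance to a Random Geodesic

**Algorithm 1 (Loss construction).**

1. Draw $b_1\sim\nu_{\lambda_1}$ and $b_2\sim\nu_{\lambda_2}$.
2. Let $\gamma$ be the geodesic with endpoints $b_1,b_2$.
3. Return $\tilde\ell(z)=F_p(d(z,\gamma))$.

Here $F_2(r)=r^2-\pi^2/4$. For $p\ge3$, the function $F_p$ is given by (8) in Appendix B.

**Theorem 1.** *Under Assumption 1, Algorithm 1 returns a loss that is unbiased and $s$-regular for every $s$, with $L$ independent of the noise. Moreover, for an absolute constant $C$,*
$$|F_p(r)-F_p(r')|\le C(1+r+r')\,|r-r'|,\qquad \mathbb E\big[e^{d(y,\gamma)/2}\mid x,y\big]\le C.\tag{4}$$

In the plane, the theorem is a Pythagorean identity:
$$\mathbb E[d^2(z,\gamma)\mid y]=d^2(z,y)+\pi^2/4 .$$
The geodesic $\gamma$ thus plays the role of the pseudolabel. The next result shows why the votes cannot play that role themselves.

**Proposition 1.** *On $\mathbb H_p$, let $\lambda$ lie in a uniform direction from $y$ at an independent distance $\varrho$, where $0<\mathbb E\varrho^2<\infty$. For some two-point law of $y$, the Fréchet means of $y$ and $\lambda$ differ. Consequently, no learner with one LF is consistent for all bounded label laws and all isotropic noise.*

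## 4 Generalization Error for Structured Prediction in Hyperbolic Spaces

### 4.1 Prediction with Unbiased Losses

Let $\tilde\ell_i$ be the loss built from the $i$th example. For a finite class we minimize $\sum_i\tilde\ell_i(f(x_i))$. For the kernel method, take a feature map $\phi$ with $\|\phi(x)\|\le1$, and set
$$\hat f(x)=\arg\min_{z\in\mathcal Z}\sum_{i=1}^n\alpha_i(x)\tilde\ell_i(z),\qquad \alpha(x)=(\mathbf K+\sqrt n\,\mathbf I)^{-1}\mathbf K_x.\tag{5}$$
Here $\mathbf K_{ij}=\langle\phi(x_i),\phi(x_j)\rangle$ and $(\mathbf K_x)_i=\langle\phi(x),\phi(x_i)\rangle$.

### 4.2 Bounding the Generalization Error

**Theorem 2.** *Let $\mathcal Y=\mathbb H_p$, and let two LFs satisfy Assumption 1. With probability at least $1-\delta$, the minimizer over $\mathcal F$ of the loss from Algorithm 1 satisfies*
$$\mathcal E(\hat f)\le3\min_{f\in\mathcal F}\mathcal E(f)+C\,\frac{(1+D)^2\log(2|\mathcal F|/\delta)}{n},$$
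*where $C$ is an absolute constant.*

For the kernel method, let $\mathcal H$ be the Sobolev space on $\mathcal Z$ of integer order $s>p/2$. The following condition is implied by the one that [RCMR18] uses with clean labels.

**Assumption 2.** $\mathbb E[d^2(\cdot,y)\mid x]=\mathbf G\phi(x)$ for a Hilbert–Schmidt operator $\mathbf G$ with values in $\mathcal H$.

**Proposition 2.** *Let $\mathcal Y$ be a Hadamard manifold with an $s$-regular unbiased loss, $s\ge1$.*

*(a) Put $\mathcal E_0=\min_{\mathcal F}\mathcal E$. There is a learner that, with probability at least $1-\delta$, satisfies both $\mathcal E(\hat f)\le3\mathcal E_0+CL^2t/n$ and $\mathcal E(\hat f)\le\mathcal E_0+CL^2\sqrt{t/n}$.*

*(b) If $s>p/2$ and Assumption 2 holds, then (5) satisfies $\mathbb E\,\mathcal E(\hat f)\le C_{\mathcal Z,s}(L+\|\mathbf G\|_{\rm HS})\,n^{-1/4}$.*

**Implications and Tradeoffs.** For $D\ge1$, Theorem 2 is the clean-label bound up to an absolute factor. The noise does not appear in it. By contrast, LFs for binary or Euclidean labels become useless as their noise grows.

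Theorem 1 and Proposition 2(b) give the rate sought in [VRS22], with no symmetry assumption, hugging condition or estimate of $\theta$. The tradeoff is that Algorithm 1 gains nothing from accurate LFs. This matters when $D\ll1$.

## 5 Symmetric Label Spaces: Unbiased Losses and Lower Bounds

**Background on symmetric spaces.** A simply connected symmetric space is a product of a Euclidean space, a space of *noncompact type*, and a compact space. Its curvature is nonpositive exactly when the compact factor is trivial.

A space of noncompact type has a *Furstenberg boundary* $B$, on which the stabilizer of each point $y$ acts transitively. Let $\nu_y$ be the probability measure on $B$ invariant under this stabilizer. Lemma 1 holds unchanged.

**Theorem 3.** *Let $\mathcal Y$ be a symmetric space of noncompact type and let $s\ge1$ be an integer. There are a number $m=m(\mathcal Y,s)$ and a loss computed from $m$ votes that is unbiased and $s$-regular under every noise satisfying Assumption 1. Neither the loss nor $L$ depends on the noise.*

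The proof balances two exponentials. From boundary points, a spherical function of frequency $\xi$ can be estimated with standard deviation about $e^{\pi\|\xi\|_*/2}$, in a norm determined by the roots. After division by a polynomial, the squared distance has Fourier coefficients that decay at this same exponential rate. Additional LFs gain the polynomial factors needed for convergence.

Compact spaces behave differently, even without features. Take $x$ constant and $\mathcal Z=\mathcal Y$. Let $\mathcal E_n$ be the minimax expected excess risk over all label laws, in the Gaussian model with fixed $m$ and known $\theta$. Learners may be randomized.

**Theorem 4.** *(a) Let $\mathcal Y$ be a compact connected homogeneous manifold with $p\ge1$. There is $c>0$ such that every learner, for some label law, has excess risk at least $cn^{-2/5}$ with probability at least $1/4$.*

*(b) On the sphere $\mathbb S_p$, for $p,m,n\ge2$,*
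$$c\,n^{-2/(p+4)}\le\mathcal E_n\le C\,(\log n/n)^{2/(p+4)}.$$
*The constants depend on $\mathcal Y$, $m$ and $\theta$.*

On spheres of dimension at least five, even the rate $n^{-1/4}$ therefore requires restrictions on the label law. Together, these results answer our main question.

**Corollary 1.** *For a simply connected symmetric space $\mathcal Y$, the following are equivalent.*

1. *The curvature of $\mathcal Y$ is nonpositive.*
2. *For some $m$, the bound (1) is attainable in the Gaussian model for all $\theta$, balls $\mathcal Z$, finite classes and data distributions, with $C=C(\mathcal Z,\theta)$.*

*The constant can be taken independent of $\theta$ if and only if $\mathcal Y$ is of noncompact type.*

In particular, WS preserves generalization for positive definite matrices with the affine-invariant metric, the main matrix example of [RCMR18].

## 6 Conclusion

Among simply connected symmetric spaces, WS matches clean labels exactly when the curvature is nonpositive. If there is also no flat factor, it does so at every noise level and without a label model.

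Our positive results need isotropic, conditionally independent noise, and we have not studied the cost of optimizing the losses. The number of LFs in Theorem 3 is large. We do not know whether two always suffice.

# Appendix

After a glossary, we prove the results on hyperbolic losses, generalization, spaces of noncompact type and compact spaces, in that order.

## A Glossary

| Symbol | Meaning |
|---|---|
| $\mathcal Y,\ p,\ d$ | label space, its dimension, its distance |
| $\mathcal Z,\ D$ | ball containing labels and predictions, its diameter |
| $n,\ m$ | numbers of examples and of LFs |
| $B,\ \nu_y$ | boundary, harmonic measure seen from $y$ |
| $\tilde\ell,\ L$ | unbiased loss, its constant in (3) |
| $(a)_w$ | $\Gamma(a+w)/\Gamma(a)$ |

## B Proofs for Unbiased Losses in Hyperbolic Spaces

**Proof of Lemma 1.** Condition on $(x,y)$ and the hidden variable. The $b_a$ are then independent. Since $g\nu_\lambda=\nu_{g\lambda}$ for isometries $g$, the law of each $b_a$ is invariant under the stabilizer of $y$. This group is compact and transitive on $B$, so the law is $\nu_y$. It does not depend on the hidden variable. ∎

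The following computation is used here and in Appendix D.

**Lemma 2.** *Let $T_1,T_2\in\mathbb R^k$ be independent with density proportional to $(1+|T|^2)^{-k/2-Q}$, where $Q\ge k/2$. For $|\operatorname{Re}w|<k$,*
$$M(w):=\mathbb E|T_1-T_2|^w=\frac{(k/2)_{w/2}\,(2Q)_{-w/2}\,(Q)_{-w/2}^2}{(2Q)_{-w}}\ne0 .$$

*Proof.* Write $T_a=N_a/\sqrt{2G_a}$, with $N_a$ standard Gaussian and $G_a\sim\mathrm{Gamma}(Q)$. Then $|T_1-T_2|^2$ has the law of
$$G_0\Big(\frac1{G_1}+\frac1{G_2}\Big)=\frac{G_0}{G_3V(1-V)}.$$
Here $G_0\sim\mathrm{Gamma}(k/2)$, $G_3=G_1+G_2\sim\mathrm{Gamma}(2Q)$ and $V=G_1/G_3\sim\mathrm{Beta}(Q,Q)$ are independent. Multiplying their moments gives the formula. ∎

**Proof of Theorem 1.** Fix $y$ and put $k=p-1$. By Lemma 1, $b_1$ and $b_2$ are independent with law $\nu_y$. Constants written $C$ in this proof are absolute.

In the Poincaré ball, suppose that a geodesic lies at distance $r$ from the center and its endpoints subtend the angle $2\vartheta$. Then $\sin\vartheta=1/\cosh r$, or equivalently $\cot(\vartheta/2)=e^r$. Centering the ball at $y$ shows that $\cosh^{-2}d(y,\gamma)\sim\mathrm{Beta}(k/2,k/2)$. The moment of order $-1/4$ of this law is bounded over $k\ge1$. This proves the second bound in (4).

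*The plane.* Use the disk model with $z=0$. The function
$$\Psi(u)=\log^2\frac{1+\sqrt u}{1-\sqrt u}$$
is holomorphic in the disk, belongs to the Hardy space $H^2$, and satisfies $\Psi(|y|^2)=d^2(0,y)$.

The Poisson formula gives $\mathbb E(b_1\bar b_2)^j=|y|^{2j}$ for $j\ge0$. Since $b_1\bar b_2$ has a bounded density on the circle, we may sum the Taylor series to obtain $\mathbb E\Psi(b_1\bar b_2)=d^2(0,y)$. Finally,
$$\operatorname{Re}\Psi(e^{\pm2i\vartheta})=\log^2\cot(\vartheta/2)-\pi^2/4=d^2(0,\gamma)-\pi^2/4 .$$
So the loss is unbiased. The first bound in (4) is immediate. Regularity holds because the signed distance to a geodesic has bounded derivatives of every positive order.

From now on, $k\ge2$.

*Step 1: an integral formula for $r^2$.* For $r\ge0$ and $a,a'>0$,
$$r^2=2\int_0^\infty\log\frac{\cosh r+\cosh v}{1+\cosh v}\,dv,\qquad \log\frac a{a'}=\int_0^\infty q^{k/2-1}\big[(a'+q)^{-k/2}-(a+q)^{-k/2}\big]dq .$$
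The first identity follows by differentiating in $r$, and the second is a Frullani integral. Insert the second into the first and substitute $q=\cosh u-\cosh v$. Tonelli's theorem gives
$$r^2=\int_0^\infty W(u)\,[J_u(0)-J_u(r)]\,du,\tag{6}$$
where
$$J_u(r)=(1+2e^{-u}\cosh r+e^{-2u})^{-k/2},$$
$$W(u)=2(1-e^{-2u})\int_0^u\big[(1-e^{v-u})(1-e^{-v-u})\big]^{k/2-1}dv .$$
We have
$$0\le W(u)\le2e\int_0^u\exp(-ke^{-v}/2)\,dv\le C(1+|u-\log k|).$$

For $b\in B$, use the upper half-space model with $b$ at infinity and $z$ at height one. Let $e^{h_b(y)}$ be the height of $y$. If $r=d(z,y)$, and $\vartheta$ is the angle at $z$ between $y$ and $b$, then $e^{-h_b(y)}=\cosh r-\sinh r\cos\vartheta$.

The Poisson kernel has total mass one. By scaling, the spherical average of $(a-a'\cos\vartheta)^{-k}$ is $(a^2-a'^2)^{-k/2}$ whenever $a>|a'|$. With $\sigma(v)=(1+e^{-v})^{-k}$, this gives
$$J_u(r)=\int_B\sigma(u+h_b(y))\,d\nu_z(b),\qquad J_u(0)=\sigma(u).\tag{7}$$

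*Step 2: a one-dimensional deconvolution.* In the same half-space, $\nu_y$ is the law of a translate of $e^{h_b(y)}T$, where $T$ has density proportional to $(1+|T|^2)^{-k}$. Let $\hat h_b$ be the logarithm of the Euclidean distance between $b_1$ and $b_2$ in this model. Then
$$\hat h_b=h_b(y)+\eta,\qquad\mathbb Ee^{w\eta}=M(w),$$
with $M$ from Lemma 2 and $Q=k/2$.

The probability density $\sigma'$ satisfies $\int\sigma'(v)e^{-wv}dv=\Gamma(1+w)(k)_{-w}$. By the duplication formula,
$$\Xi(w):=\frac{\Gamma(1+w)(k)_{-w}}{M(w)}=\Gamma(1+w)\,4^{-w}\,\frac{\big(\frac{k+1}2\big)_{-w/2}^2}{\big(\frac k2\big)_{w/2}\,(k)_{-w/2}} .$$

We bound $\Xi$ uniformly in $k$ for $w=c+i\tau$ with $|c|\le1/2$. Put
$$\omega_a=\frac{|\Gamma(a+i\tau/2)|}{\Gamma(a)}=\prod_{j\ge0}\Big(1+\frac{\tau^2}{4(a+j)^2}\Big)^{-1/2}.$$
This quantity increases with $a$. Hence
$$\omega_{(k+1)/2}\le\omega_k,\qquad\omega_{(k+1)/2}\le\omega_{k/2+1}\le(1+|\tau|)\,\omega_{k/2}.$$
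For $a\ge1$, Stirling's formula shows that $|(a)_{\pm w/2}|$ is within a factor $C(1+|\tau|)^{1/4}$ of $a^{\pm c/2}\omega_a$. Therefore
$$|k^w\Xi(w)|\le C(1+|\tau|)^2|\Gamma(1+w)|\le Ce^{-|\tau|}.$$

Define a real function $\kappa$ by
$$\kappa(-\infty)=0,\qquad\kappa'(v)=\frac1{2\pi}\int\Xi(i\tau)e^{i\tau v}d\tau .$$
Shifting the contour to $c=\pm1/2$ gives $|\kappa^{(j)}(v)|\le C_je^{-|v-\log k|/2}$ for $j\ge1$. Also $\kappa(\infty)=\Xi(0)=1$. Fourier inversion gives $\mathbb E\kappa'(v+\eta)=\sigma'(v)$, and integrating in $v$ gives $\mathbb E\kappa(v+\eta)=\sigma(v)$.

*Step 3: the loss.* Set
$$g(v)=\int_0^\infty W(u)\,[\sigma(u)-\kappa(u+v)]\,du .$$
Both $\sigma(u)$ and $\kappa(u)$ are within $Ce^{-|u-\log k|/2}$ of $\mathbf 1\{u>\log k\}$. By the bound on $W$, the integral converges absolutely and is bounded by $C(1+v^2)$. Likewise, $|g^{(j)}(v)|\le C_j(1+|v|)$ for $j\ge1$. Fubini's theorem, (7) and (6) now give
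$$\mathbb E\int_Bg(\hat h_b)\,d\nu_z(b)=d^2(z,y).$$

In the ball centered at $z$, stereographic projection gives
$$e^{\hat h_b}=\frac{2|b_1-b_2|}{|b-b_1|\,|b-b_2|}.$$
So the integral over $B$ depends only on $r=d(z,\gamma)$. It equals
$$F_p(r)=\int_{\mathbb S_k}g\Big(\log\frac4{\cosh r\,|b-b_+(r)|\,|b-b_-(r)|}\Big)db,\tag{8}$$
where $b_\pm(r)=(\tanh r,\pm1/\cosh r,0,\dots,0)$ and $db$ is the uniform probability measure. This proves unbiasedness.

*Step 4: bounds.* The points $b_\pm(r)$ move with speed at most one. Since $|g'(v)|\le C(1+|v|)$, the $r$-derivative of the integrand in (8) has modulus at most
$$C(1+r)\big(|b-b_+|^{-3/2}+|b-b_-|^{-3/2}\big).$$
The variables $|b-b_\pm|^2/4$ have the law $\mathrm{Beta}(k/2,k/2)$, whose moment of order $-3/4$ is bounded over $k\ge2$. This proves the first bound in (4).

For regularity, normalize the heights at a fixed point $o$ instead of $z$. Then
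$$\tilde\ell(z)=\int_Bg(\hat h_b-h_b(z))\,e^{kh_b(z)}\,d\nu_o(b).$$
The functions $h_b$ have $C^s(\mathcal Z)$ norms bounded uniformly in $b$, and $\hat h_b=h_b(y)+\eta$ has bounded fourth moment. The bounds on $g^{(j)}$ then give (3). ∎

**Proof of Proposition 1.** By isotropy, $\mathbb E[d^2(z,\lambda)\mid y]=\Phi(d(z,y))$ for a $C^2$ function $\Phi$ with $\Phi'(0)=0$. The triangle inequality gives $\Phi(r)/r^2\to1$ as $r\to\infty$. Taking the Laplacian at $z=y$ gives
$$\Phi''(0)=\tfrac2p\,\mathbb E[1+(p-1)\varrho\coth\varrho]>2 .$$

Suppose that $\Phi'(2r)=2\Phi'(r)$ for all $r$. Repeated halving gives $\Phi'(r)=\Phi''(0)r$, which contradicts the two facts above. So the equality fails for some $r$.

Place masses $2/3$ and $1/3$ on opposite sides of a point $z$, at distances $r$ and $2r$. Then $z$ is the Fréchet mean of $y$. It is not a critical point of $\mathbb E\,d^2(\cdot,\lambda)$, so the two means differ.

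For the last claim, take $\varrho=1$. One LF cannot distinguish this model from noiseless labels that have the law of $\lambda$. ∎

## C Proofs for Generalization Error

**Proof of Theorem 2 and Proposition 2(a).** On a Hadamard manifold, the variance inequality [Stu03] states that $\mathcal E(f)\ge\mathbb E\,d^2(f(x),f^*(x))$. So for $f,f'\in\mathcal F$,
$$v^2:=\mathbb E\,d^2(f(x),f'(x))\le2\mathcal E(f)+2\mathcal E(f').$$
The variable $\Delta=\tilde\ell(f(x))-\tilde\ell(f'(x))$ has mean $\mathcal E(f)-\mathcal E(f')$. Suppose that we have estimates $T(f,f')$ satisfying
$$|T(f,f')-\mathbb E\Delta|\le v^2/8+\epsilon\quad\text{for all pairs}.\tag{9}$$
Let $\hat f$ minimize $\max_{f'}T(f,f')$, and let $f_0$ minimize $\mathcal E$ over $\mathcal F$. Then
$$\tfrac34\mathcal E(\hat f)-\tfrac54\mathcal E_0-\epsilon\le T(\hat f,f_0)\le\max_{f'}T(f_0,f')\le\tfrac12\mathcal E_0+\epsilon .$$
Hence $\mathcal E(\hat f)\le3\mathcal E_0+3\epsilon$.

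For Theorem 2, let $T$ be the sample mean of $\Delta$, so that $\hat f$ is the empirical minimizer. By (4),
$$|\Delta|\le C(1+D+d(y,\gamma))\,d(f(x),f'(x)),$$
and therefore $\mathbb E|\Delta|^j\le j!\,(C(1+D))^jD^{j-2}v^2$ for $j\ge2$. By Bernstein's inequality and a union bound, with probability at least $1-\delta$ every deviation is at most
$$C(1+D)\big(v\sqrt{t/n}+Dt/n\big).$$
Thus (9) holds with $\epsilon=C(1+D)^2t/n$.

For Proposition 2(a), we use the minimax median-of-means rule of [LL20]. Both claims are trivial when $n=O(t)$, since $\mathcal E\le D^2\le L^2$. Otherwise, let $T$ be the median of $\Theta(t)$ block means of $\Delta$. Since $\mathcal Z$ is convex, (3) gives $\mathbb E\Delta^2\le L^2v^2$.

By Chebyshev's and Hoeffding's inequalities, with probability at least $1-\delta$ every deviation is at most $CLv\sqrt{t/n}$. This gives (9) with $\epsilon=CL^2t/n$. Using $v\le D\le L$ instead, the same comparison of $\hat f$ with $f_0$ gives the second bound. ∎

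**Proof of Proposition 2(b).** We follow the least-squares argument of [CRR16]. Put $\hat g(x)=\sum_i\alpha_i(x)\tilde\ell_i$. By the definition of $\hat f$ and Sobolev embedding,
$$\mathcal E(\hat f)\le2\,\mathbb E_x\|\hat g(x)-\mathbf G\phi(x)\|_\infty\le C\,\mathbb E_x\|\hat g(x)-\mathbf G\phi(x)\|_{\mathcal H}.$$

Given the features, the terms $\tilde\ell_i-\mathbf G\phi(x_i)$ are independent and centered. Also $|\alpha(x)|^2\le1/(4\sqrt n)$. So the conditional variance of $\hat g(x)$ is at most $CL^2/\sqrt n$.

Let $\mathbf C=\mathbb E\,\phi(x)\otimes\phi(x)$, let $\hat{\mathbf C}$ be its empirical version, and put $a=n^{-1/2}$. The conditional bias is $-a\mathbf G(\hat{\mathbf C}+a)^{-1}\phi(x)$. Its mean square over $x$ is at most
$$\|\mathbf G\|_{\rm HS}^2\big(a/4+\|\mathbf C-\hat{\mathbf C}\|\big).$$
Since $\mathbb E\|\mathbf C-\hat{\mathbf C}\|\le n^{-1/2}$, Jensen's inequality completes the proof. ∎

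## D Proofs for Symmetric Spaces of Noncompact Type

Squared distances add over irreducible factors, so we may assume that $\mathcal Y$ is irreducible. Constants may now depend on $\mathcal Y$.

Let $G=NAK$ be an Iwasawa decomposition of the identity component of the isometry group, where $K$ fixes $o$. Let $\mathfrak a$ be the Lie algebra of $A$, and let $\rho$ be half the sum of the positive roots, counted with multiplicity. Let $b_0\in B$ be the point fixed by $NA$, and choose $k_b\in K$ measurably with $k_bb_0=b$. For $\mu\in\mathfrak a^*_{\mathbb C}$, $u\in N$ and $H\in\mathfrak a$, define
$$e_\mu(ue^Ho)=e^{\mu(H)},\qquad e_{\mu,b}(y)=e_\mu(k_b^{-1}y).$$
We use four standard facts.

**(F1) Spherical functions** [Hel84, Ch. IV]. Viewed as $G$-invariant kernels, the spherical functions are exactly
$$\varphi_\xi(z,y)=\int_Be_{\rho+i\xi,b}(y)\,e_{\rho-i\xi,b}(z)\,d\nu_o(b),\qquad\xi\in\mathfrak a^*_{\mathbb C}.$$

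**(F2) Inversion** [Hel84, Ch. IV]. Let $f$ be continuous, integrable and $K$-bi-invariant on $G$. For $\xi\in\mathfrak a^*$, put
$$\hat f(\xi)=\int_{\mathfrak a}\int_Nf(e^{H/2}ue^{H/2})\,e^{-i\xi(H)}\,du\,dH.$$
The Plancherel measure $\mathrm{pl}$ has a polynomially bounded density. If $\hat f\in L^1(\mathrm{pl})$, then $f(g)=\int\hat f(\xi)\varphi_\xi(o,go)\,d\mathrm{pl}(\xi)$.

**(F3) The Gindikin–Karpelevich formula** [Kna86, Ch. VII]. Let $w\in K$ represent a Weyl group element, and let $N_w=N\cap w\bar Nw^{-1}$, where $\bar N$ is opposite to $N$. If $\operatorname{Re}\mu=\rho$, then
$$\int_{N_w}e_{\rho+\mu}(w^{-1}uy)\,du=c_w(\mu)\,e_{\rho+w\mu}(y).$$
The integral converges absolutely. On this set of $\mu$, the factor $c_w$ is nonzero and $1/|c_w|$ is polynomially bounded.

**(F4) Rank-one reduction** [Hel84, Ch. IV; CDKR91]. Up to a null set, $B$ can be identified with $N$, so that $N$ acts by left translation and $A$ by conjugation. For a simple root $\alpha$, the group $N$ has a quotient with coordinates $(X,Z)\in\mathfrak g_\alpha\oplus\mathfrak g_{2\alpha}$ and product
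$$(X,Z)(X',Z')=(X+X',\,Z+Z'+\tfrac12[X,X']).$$
Conjugation by $e^H$ multiplies $X$ by $e^{\alpha(H)}$ and $Z$ by $e^{2\alpha(H)}$. The image of $\nu_o$ is the harmonic measure of the associated rank-one space. In suitable inner products, its density is proportional to
$$\big((1+|X|^2/4)^2+|Z|^2\big)^{-Q},\qquad Q=p_1/2+p_2,$$
where $p_1=\dim\mathfrak g_\alpha$ and $p_2=\dim\mathfrak g_{2\alpha}$. If $p_2>0$, then $p_1$ is even and $p_2\in\{1,3,7\}$. In that case, each unit vector $\mathbf e\in\mathfrak g_{2\alpha}$ defines an orthogonal complex structure $\mathbf J$ by $\langle\mathbf JX,X'\rangle=\langle\mathbf e,[X,X']\rangle$.

Define the norm
$$\|\xi\|_*=\max\{\xi(Y):Y\in\mathfrak a,\ |\beta(Y)|\le1\text{ for all roots }\beta\}.$$
Say that $\mu$ has *cost at most $c$ with $m$ points* if some function on $B^m$ has, under $\nu_y^{\otimes m}$, mean $e_\mu(y)$ and $L^2$ norm at most $c|e_\mu(y)|$, for every $y$. Multiplying estimators that use disjoint sets of points adds the exponents and multiplies the costs.

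**Lemma 3.** *For every $\mu_0\in\mathfrak a^*$ and $J>0$, there are $m$ and $C$ such that, for all $\xi\in\mathfrak a^*$, the exponent $\mu_0+i\xi$ has cost at most*
$$C(1+|\xi|)^{-J}e^{\pi\|\xi\|_*/2}$$
*with $m$ points. The estimators can be chosen measurably in $\xi$.*

*Proof.* *Step 1: bounded exponents.* Fix a simple root $\alpha$. View two boundary points as elements $u_1,u_2\in N$, and let $(X,Z)$ be the image of $u_1^{-1}u_2$ in the quotient of (F4). Its law at $y=ue^Ho$ is its law at $o$, dilated by $e^{\alpha(H)}$. For statistics homogeneous under these dilations, it is therefore enough to compute at $y=o$.

At $o$, integrating out the $Z$-coordinates shows that $X/2$ has the law of $T_1-T_2$ in Lemma 2, with $k=p_1$. So $|X/2|^w/M(w)$ estimates $e_{w\alpha}$. Its cost is locally bounded on $|\operatorname{Re}w|\le1/4$. The simple roots span $\mathfrak a^*$, so products of such estimators give every fixed exponent a finite cost.

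*Step 2: high frequencies along a simple root.* Put $\alpha'=\alpha$ if $p_2=0$, and $\alpha'=2\alpha$ otherwise. We claim that, with four points and for some $a>0$, the exponent $i\tau\alpha'$ has cost at most
$$C(1+|\tau|)^{-a}e^{\pi|\tau|/2}.\tag{10}$$
By Step 1 and complex conjugation, it suffices to treat large positive $\tau$.

Suppose first that $p_2=0$. Lemma 2 and Stirling's formula give
$$|M(i\tau)|\asymp(1+|\tau|)^{3(p_1-1)/2}e^{-\pi|\tau|/2}.$$
Compute $\eta=\log|X/2|$ from one pair of points, and $\eta'$ in the same way from a second pair. The estimator
$$\frac1\tau\int_0^\tau\frac{e^{iv\eta}\,e^{i(\tau-v)\eta'}}{M(iv)\,M(i(\tau-v))}\,dv$$
is unbiased. The variable $\eta-\eta'$ has a bounded density, because its characteristic function is integrable. Plancherel's theorem therefore bounds the second moment by $C\tau^{-2}\cdot\tau e^{\pi\tau}$. This is (10) with $a=1/2$.

Now suppose that $p_2>0$, and put $\chi=|X|^2/4+i\langle\mathbf e,Z\rangle$. This statistic scales by $e^{2\alpha(H)}$. Let $(X_j,Z_j)$ be the image of $u_j$, and put $\zeta_j=|X_j|^2/4+i\langle\mathbf e,Z_j\rangle$. Then
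$$\chi=\bar\zeta_1+\zeta_2-\tfrac12\big(\langle X_1,X_2\rangle+i\langle\mathbf JX_1,X_2\rangle\big).$$
Almost surely, the last term has modulus less than $\operatorname{Re}(\bar\zeta_1+\zeta_2)$. Replacing $X_1$ by $e^{\vartheta\mathbf J}X_1$ preserves the law at $o$ and multiplies that term by $e^{-i\vartheta}$. The mean value property thus gives $\mathbb E\chi^{i\tau}=\mathbb E(\bar\zeta_1+\zeta_2)^{i\tau}$.

On the right half-plane, $\bar\zeta_1$ and $\zeta_2$ both have density proportional to
$$(\operatorname{Re}\zeta)^{p_1/2-1}|1+\zeta|^{-2l},\qquad l=(p_1+p_2+1)/2 .$$
The Bergman space with weight $(\operatorname{Re}\zeta)^{p_1/2-1}$ has reproducing kernel proportional to $(\zeta_0+\bar\zeta)^{-p_1/2-1}$. For bounded holomorphic $h$, apply the reproducing formula to $h(\zeta)(1+\zeta)^{-l}$, and differentiate $(p_2-1)/2$ times at $\zeta_0=1$. This expresses $\mathbb Eh(\zeta_2)$ as a fixed linear combination of $h(1),\dots,h^{((p_2-1)/2)}(1)$.

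Applying this to each variable in turn gives $\mathbb E\chi^{i\tau}=2^{i\tau}\Pi(\tau)$, where $\Pi$ is a polynomial with $\Pi(0)=1$. In particular, $|\Pi(\tau)|\ge1/2$ for large $\tau$. Moreover, $\pi/2-|\arg\chi|\ge\operatorname{Re}\chi/|\chi|$, so
$$\mathbb E|\chi^{i\tau}|^2\le e^{\pi\tau}\,\mathbb Ee^{-2\tau\operatorname{Re}\chi/|\chi|}\le Ce^{\pi\tau}\tau^{-2a}\,\mathbb E(|\chi|/\operatorname{Re}\chi)^{2a}.$$
The last moment is finite for small $a$ by Cauchy–Schwarz, since $|\chi|$ and $1/\operatorname{Re}\chi$ both have finite moments of small positive order. Hence $\chi^{i\tau}/(2^{i\tau}\Pi(\tau))$ satisfies (10).

Splitting $\tau$ into $j$ equal parts and using $4j$ points replaces $a$ in (10) by $ja$. Any polynomial gain is therefore available with a fixed number of points.

*Step 3: other roots.* Let $\beta$ be a root such that $2\beta$ is not a root. Then $\beta=w\alpha'$ for some simple $\alpha$ and some $w$ in the Weyl group. Put $\mu=\rho+i\tau\alpha'$, and let $\hat e$ be the estimator of $e_{\rho+\mu}$ from Steps 1 and 2. By (F3),
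$$c_w(\mu)^{-1}\int_{N_w}\hat e(w^{-1}ub_1,\dots,w^{-1}ub_m)\,du$$
estimates $e_{\rho+w\rho+i\tau\beta}$. By Minkowski's inequality, the cost increases by at most $c_w(\rho)/|c_w(\mu)|$, which is polynomially bounded.

Now multiply by an estimator for the fixed exponent $-\rho-w\rho$. We conclude that, for any $J$, the exponent $i\tau\beta$ has cost at most $C(1+|\tau|)^{-J}e^{\pi|\tau|/2}$ with a fixed number of points.

*Step 4: all frequencies.* By linear programming duality, we can write $\xi=\sum_\beta\tau_\beta\beta$ over the roots of Step 3, with $\sum_\beta|\tau_\beta|=\|\xi\|_*$. The coefficients can be chosen piecewise linear in $\xi$, and the largest has modulus at least $c|\xi|$. Multiply the estimators for $\mu_0$ and for the exponents $i\tau_\beta\beta$. ∎

Choose an orthonormal basis of $\mathfrak g$ in which $\mathrm{Ad}K$ is orthogonal and $\mathrm{Ad}A$ is diagonal, and put $\mathbf S(g)=\mathrm{Ad}(g)\mathrm{Ad}(g)^T$. The metric is a multiple of the Killing metric, so
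$$d^2(o,go)=c_0\operatorname{tr}\log^2\mathbf S(g).$$
The next lemma uses analytic continuation to the crown domain of [AG90], in the spirit of [KOS05]. We give a direct matrix proof.

**Lemma 4.** *For a sufficiently large integer $j$, the function $f(g)=d^2(o,go)\det(\mathbf I+\mathbf S(g))^{-j}$ is integrable, and*
$$|\hat f(\xi)|\le C(1+|\xi|)^{j\dim\mathfrak g}\,e^{-\pi\|\xi\|_*/2}.$$

*Proof.* Let $0<\epsilon<1$, and let $Y\in\mathfrak a$ satisfy $|\beta(Y)|\le(1-\epsilon)\pi/2$ for all roots $\beta$. Put $\mathbf A=\mathrm{Ad}(e^{H/2}ue^{H/2})$ and $\mathbf U=e^{i\,\mathrm{ad}Y}$. Replacing $H$ by $H+iY$ continues $\mathbf S$ holomorphically to
$$\mathbf S=\mathbf U^{1/2}\mathbf A\mathbf U\mathbf A^T\mathbf U^{1/2}.$$

For $v\ge0$, the Hermitian part of $v\mathbf U^{-1}+\mathbf A\mathbf U\mathbf A^T$ is at least $\epsilon(v\mathbf I+\mathbf A\mathbf A^T)$. If a matrix has positive definite Hermitian part, then the modulus of its determinant is at least the determinant of that part. Hence
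$$|\det(v\mathbf I+\mathbf S)|\ge\epsilon^{\dim\mathfrak g}\det(v\mathbf I+\mathbf A\mathbf A^T)>0 .$$
The spectrum of $\mathbf S$ therefore avoids $(-\infty,0]$, and $f$ continues holomorphically through the principal logarithm.

Since $\|\mathbf A^{-1}\|=\|\mathbf A\|$, the eigenvalues of $\mathbf S$ have moduli between $\|\mathbf A\|^{-2}$ and $\|\mathbf A\|^2$. Also $\det(\mathbf I+\mathbf A\mathbf A^T)\ge\|\mathbf A\|^2$. So the continuation satisfies
$$|f|\le C\epsilon^{-j\dim\mathfrak g}\,\|\mathbf A\|^{1-2j}.$$

Let $r=d(o,e^{H/2}ue^{H/2}o)$. Then $\|\mathbf A\|\ge e^{cr}$ and $r\ge|H|$. The measure $du\,dH$ is proportional to $e^{\rho(H)}$ times the Riemannian volume, and the volume of balls grows at most exponentially. So the bound above is integrable for large $j$.

We may now shift $H$ to $H+iY$ in (F2), which gives $|\hat f(\xi)|\le C\epsilon^{-j\dim\mathfrak g}e^{\xi(Y)}$. Choose $\epsilon=1/(2+|\xi|)$, and choose $Y$ with $\xi(Y)=-(1-\epsilon)\pi\|\xi\|_*/2$. ∎

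**Proof of Theorem 3.** By Lemma 1, we can produce independent points with law $\nu_y$. View $K$-bi-invariant functions on $G$ as invariant kernels on $\mathcal Y$. Then
$$d^2(z,y)=f(z,y)\,q(z,y),\qquad q=\det(\mathbf I+\mathbf S)^j,$$
with $f$ and $j$ as in Lemma 4. We estimate the two factors separately.

In (F1), replace $e_{\rho+i\xi,b}(y)$ by the estimator of Lemma 3, evaluated at the points $k_b^{-1}b_a$. This gives an unbiased estimator $\tilde\varphi_\xi$ of $\varphi_\xi(\cdot,y)$. For real $\xi$ and $y\in\mathcal Z$, Minkowski's inequality gives
$$\big(\mathbb E\|\tilde\varphi_\xi\|^2_{C^s(\mathcal Z)}\big)^{1/2}\le C_{\mathcal Z}(1+|\xi|)^{s-J}e^{\pi\|\xi\|_*/2}.$$
The exponential cancels the one in Lemma 4. For large $J$, the integral $\int\hat f(\xi)\tilde\varphi_\xi\,d\mathrm{pl}(\xi)$ therefore converges absolutely in this norm. By (F2), it is unbiased for $f(\cdot,y)$.

The function $q$ is a $K$-bi-invariant matrix coefficient of a finite-dimensional representation of $G$. Such representations are completely reducible, and each irreducible one has at most one $K$-fixed line. So $q$ is a finite linear combination of spherical functions. Each of these has a fixed complex parameter, and has an $s$-regular unbiased estimator by the same construction.

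Estimate $f$ and $q$ from disjoint sets of votes, multiply the estimators, and take the real part. Independence gives both parts of (3). ∎

## E Proofs for Compact Label Spaces

The sensitivity of Fréchet means to mass near the cut locus is known with clean data [HH15]. We use it to build two label laws that the votes can barely distinguish.

**Proof of Theorem 4.** *Step 1: two label laws.* Fix $o$, and let $o'$ be a point farthest from $o$. Let $\mathcal G$ be the compact set of minimizing geodesics $[0,1]\to\mathcal Y$ from $o$ to $o'$. The first variation formula states that, up to an error of smaller order than $|v|+|w|$,
$$d^2(\exp_ov,\exp_{o'}w)=d^2(o,o')+2\min_{\gamma\in\mathcal G}\big[\langle w,\dot\gamma(1)\rangle-\langle v,\dot\gamma(0)\rangle\big].\tag{11}$$
If $\mathcal G$ had only one element, (11) would give a point farther from $o$ than $o'$. So $|\mathcal G|\ge2$.

Choose $\gamma_\pm\in\mathcal G$ to maximize the length of $w=\dot\gamma_-(1)-\dot\gamma_+(1)$. Then $\gamma_\pm$ is the unique minimizer of $\pm\langle w,\dot\gamma(1)\rangle$ on $\mathcal G$. Put $y_\tau=\exp_{o'}(\tau w)$.

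Let $V$ equal $(-1)^{j-1}j$ with probability $\binom{p+1}j/(2^{p+1}-1)$, for $1\le j\le p+1$. Its odd moments of order at most $p$ vanish, while $\mathbb E\operatorname{sign}V\ne0$. For small $\epsilon,h>0$, put $a=\epsilon h$ and
$$P_\pm=(1-a)\,\delta_o+a\,\mathrm{law}(y_{\pm hV}).$$
Let $R_\pm$ and $\mathcal E_\pm$ be the corresponding risks and excess risks.

*Step 2: the risks are separated.* Let $h\to0$ and then $\epsilon\to0$. By (11) and the uniqueness of $\gamma_\pm$,
$$a^{-2}\big[R_\pm(\exp_o(av))-R_\pm(o)\big]\longrightarrow|v|^2-2\langle v,u_\pm\rangle,\qquad u_\pm=\mathbb E\,\dot\gamma_{\operatorname{sign}(\pm V)}(0),$$
uniformly on $|v|\le8D$. The minimizers $u_\pm$ of these limits have length at most $D$. They are distinct, because
$$u_+-u_-=(\mathbb E\operatorname{sign}V)\,(\dot\gamma_+(0)-\dot\gamma_-(0)).$$
If $r=d(z,o)\ge8Da$, then $R_\pm(z)-R_\pm(o)\ge r^2/2-2Dar\ge16D^2a^2$. So for some fixed $\epsilon$ and all small $h$,
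$$\mathcal E_+(z)+\mathcal E_-(z)\ge ch^2\quad\text{for every }z.\tag{12}$$

*Step 3: the vote distributions are close.* Let $q_\Lambda(\tau)$ be the density (2) of the votes $\Lambda$ given the label $y_\tau$. It is bounded above and below by positive constants. The $\chi^2$-divergence between the two vote distributions therefore satisfies
$$\chi^2\le Ca^2\int\big(\mathbb Eq_\Lambda(hV)-\mathbb Eq_\Lambda(-hV)\big)^2d\Lambda .$$

On a compact manifold, $d^2$ is Lipschitz and uniformly semiconcave. By homogeneity, the normalizing constant in (2) does not depend on the label. Hence $q_\Lambda$ is Lipschitz and semiconvex, uniformly in $\Lambda$.

Put $D_\pm(\Lambda)=\mathbb Eq_\Lambda(\pm hV)-q_\Lambda(0)$. Then $|D_\pm|\le Ch$ and $\int D_\pm=0$. Since $\mathbb EV=0$, Jensen's inequality gives $D_\pm\ge-Ch^2$. It follows that $\int|D_\pm|\le Ch^2$ and $\int D_\pm^2\le Ch^3$. Thus $\chi^2\le Ch^5$.

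On the sphere we can do better, because $o'=-o$ and the antipode of $y_\tau$ lies within $O(|\tau|)$ of $o$. Put $r=\min_id(\lambda_i,o)$. If $r\ge Ch$, then $q_\Lambda$ is smooth on $|\tau|\le(p+1)h$, and its derivative of order $p+1$ is $O(r^{-p})$. The variables $V$ and $-V$ have the same first $p$ moments. Taylor's theorem and the Lipschitz bound thus give
$$|\mathbb Eq_\Lambda(hV)-\mathbb Eq_\Lambda(-hV)|\le Ch\min(1,h/r)^p .$$
The set $\{r\le r_0\}$ has volume $O(r_0^p)$. Integrating gives $\chi^2\le Ch^{p+4}$.

Take $h=cn^{-1/5}$ in general, and $h=cn^{-1/(p+4)}$ on the sphere. The two laws of the full sample are then within total variation distance $1/2$. By (12) and Le Cam's two-point argument, under one of them the excess risk is at least a constant times $h^2$ with probability at least $1/4$. This proves both lower bounds.

*Step 4: the upper bound on spheres.* Use the uniform probability measure on $\mathbb S_p$. On spherical harmonics of degree $l$, let $c_0(l)$ be the eigenvalue of the kernel $d^2$. Let $c_1(l)$ and $c_2(l)$ be those of the first two noise kernels.

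Each of these kernels has the form $\psi(d(z,y))$, with $\psi$ even and analytic and $\psi'(\pi)\ne0$. Since $d(z,y)=\pi-2\arcsin(|z+y|/2)$, it is a finite combination of odd powers of $|z+y|$ plus an arbitrarily smooth remainder. The first power has coefficient $-\psi'(\pi)$.

By the Funk–Hecke formula, for odd $j$ the kernel $|z+y|^j$ has eigenvalues
$$C_j(-1)^l\frac{\Gamma(l-j/2)}{\Gamma(l+p+j/2)},\qquad C_j\ne0 .$$
So for some $l_0$, all three of $|c_0(l)|,|c_1(l)|,|c_2(l)|$ are comparable to $l^{-p-1}$ when $l\ge l_0$.

We next handle the degrees below $l_0$. Products of harmonics of degrees $l_0+l$ and $l_0$ span a rotation-invariant space. With $\zeta=y_1+iy_2$, the product $\zeta^{l_0+l}\bar\zeta^{l_0}$ is not orthogonal to $\zeta^l$. So this space contains all harmonics of degree $l$. Estimating the two factors from $\lambda_1$ and $\lambda_2$ gives a bounded unbiased estimator for each harmonic of degree below $l_0$.

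Let $R_h=e^{h^2\Delta}R$ be the risk smoothed by the heat kernel. Laplacian comparison gives $\Delta R\le2p$ weakly, so $R_h\le R+2ph^2$. Let $Z_l$ be the reproducing kernel of degree $l$. To estimate $R_h(z)$ without bias, use the estimators just constructed for the low degrees, and use
$$\sum_{l\ge l_0}e^{-h^2l(l+p-1)}\,\frac{c_0(l)}{c_1(l)}\,Z_l(z,\lambda_1)$$
for the rest.

Since $|Z_l|\le Cl^{p-1}$ and $|\nabla Z_l|\le Cl^p$, this estimator is $O(h^{-p})$ and has Lipschitz constant $O(h^{-p-1})$. Its second moment is $O(h^{-p})$, by Parseval's identity and the bounded density of $\lambda_1$.

Take $h=(\log n/n)^{1/(p+4)}$, and let $\hat R_h$ be the sample average. Bernstein's inequality on a net of polynomial size gives $\mathbb E\|\hat R_h-R_h\|_\infty\le Ch^2$.

Let $z_0$ minimize $\hat R_h$, and output a draw from the heat kernel at time $h^2$ started at $z_0$. Its expected risk is $\mathbb ER_h(z_0)\le\min R+Ch^2$. ∎

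**Proof of Corollary 1.** The Gaussian model factorizes over the three factors of $\mathcal Y$.

Suppose first that there is no compact factor. On the Euclidean factor, use the loss $\langle z-\lambda_1,z-\lambda_2\rangle$, which satisfies (3) with $L$ depending on $\theta$. Add the loss of Theorem 3 on the other factor. Proposition 2(a) then gives (1). If there is no Euclidean factor, the constant is independent of $\theta$.

Suppose next that there is a compact factor. Place the labels on one copy of it, and choose $\mathcal Z$ to contain that copy. The remaining coordinates of the votes carry no information. Let $\mathcal F$ consist of the constant predictors in a $1/n$-net of the copy. Then (1) would give excess risk $O(\sqrt{\log n/n})$ with probability $0.9$, contradicting Theorem 4(a).

Finally, suppose that there is a Euclidean factor. Take two labels that differ only in that factor, and let $\mathcal F$ contain the two constant predictors. For fixed $n$, the two sample laws merge in total variation as $\theta\to0$. So no constant independent of $\theta$ can satisfy (1) for all $n$. ∎
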